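\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathcal W_2}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\sT}{\mathsf T}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}

\title{Polylogarithmic Wasserstein complexity for generative diffusion models with Gaussian tail targets}
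\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a score-based generative model can sample a Gaussian tail target to Wasserstein-2 accuracy $\epsilon_0$ with $\cO(\log^5(d/\epsilon_0))$ evaluations of an $L^2$-accurate score. The bound of Wang and Wang for these targets is $\tO(\sqrt d/\epsilon_0)$. Our hypotheses are weaker than theirs, and $d$ may again be replaced by the trace of the noise covariance. The target only needs a one-sided bound $L$ on the rescaled Jacobian of its score. A variant of the sampler needs no regularity of the learned score and uses $\cO(L\log^6(Ld/\epsilon_0))$ evaluations.

The main ingredient is a bound on all time derivatives of the score along the probability flow. The $j$-th derivative grows like $(2j)!\,\cO(L)^j$, and the square root of the trace appears only once, whatever the value of $j$.
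\end{abstract}

\section{Introduction}

A diffusion model turns data into Gaussian noise by a forward process and generates samples by running that process backward \cite{Song}. The backward dynamics is driven by the score, the gradient of the log-density of the noised data, which is learned in $L^2$. The cost of one sample is the number $N$ of evaluations of the learned score.

Wang and Wang \cite{WW} studied this cost for \emph{Gaussian tail} targets $p_0\propto\exp(-|x|_A^2/2+h)$, where $h$ has bounded first and second derivatives. They considered the DDPM scheme with step $\tau$, horizon $T$, noise covariance $C$ and a Lipschitz, $\epsilon$-accurate learned score. Their main theorem bounds the distance from the target $P_0$ to the output law $Q$ by
\begin{equation}\label{eq:WW}
\W^2(P_0,Q)\le \mathrm{const}\cdot\Big(e^{-2T}(M_2+\Tr C)+\epsilon^2T+\Tr(C)\,\tau^2\Big),
\end{equation}
where $M_2$ is the second moment of $P_0$. This gives $N=\tO(\sqrt{\Tr C}/\epsilon_0)$. For DDPM the order $\sqrt d\,\tau$ is attained by Gaussian targets \cite{GNZ,Koike}, so a better rate requires another scheme. For unrestricted targets, every scheme needs $\widetilde\Omega(\sqrt d)$ evaluations \cite{XP}.

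\textbf{In this work} we show that Gaussian tail targets need no power of $d$ and no power of $1/\epsilon_0$. We alternate an explicit Runge--Kutta step for the probability flow with a forward noising step. With $N=\cO(Lk^5)$ evaluations, the factor $\tau^2$ in \eqref{eq:WW} becomes $L\,4^{-k}$, and the other two terms keep their form (Theorem~\ref{thm:W2}). The sampler stops at a small time $\delta$, which affects the cost only through $\log(1/\delta)$. Table~\ref{tab:complexity} compares the resulting complexity with earlier bounds.

\begin{table}[t]
\caption{Number of evaluations of an inexact score that suffice for accuracy $\epsilon_0$, when $C=I_d$ and $M_2=\cO(d)$. The first two rows hide constants that depend on the target. The TV bounds refer to the early-stopped law.}
\label{tab:complexity}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Target & Metric & Complexity & Result\\
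\midrule
Gaussian tail & $\W$ & $\tO(\sqrt d/\epsilon_0)$ & \cite{WW}\\
Weakly log-concave classes & $\W$ & $\tO(\sqrt d/\epsilon_0)$ & \cite{AVD,Koike,Steph}\\
Score $L$-Lipschitz with high probability & TV & $\tO(Ld^{1/3}\epsilon_0^{-2/3})$ & \cite{JL}\\
Score $L$-Lipschitz with high probability & TV & $\tO(\sqrt{Ld})$ & \cite{CCDR}\\
Finite second moment$^{(*)}$ & TV & $\tO(\sqrt{d_\star})$ & \cite{Settle}\\
\midrule
Ass.~\ref{ass:L} (includes Gaussian tail), Ass.~\ref{ass:lip} & $\W$ & $\cO(L\log^5(K_1d/\epsilon_0))$ & Cor.~\ref{cor:W2}\\
Ass.~\ref{ass:L}, measurable learned score$^{(**)}$ & TV, $\W$ & $\cO(L\log^6(Ld/\epsilon_0))$ & Cor.~\ref{cor:robust}\\
\bottomrule
\end{tabular}
\begin{flushleft}\scriptsize
$(*)$ The intrinsic dimension $d_\star$ equals $d$ for targets of full support, such as Gaussian tail targets.\\
$(**)$ With $1/\delta$ and the fourth moment polynomial in $d/\epsilon_0$.
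\end{flushleft}
\end{table}

\paragraph{Related work} ~

\underline{Complexity bounds}
The Wasserstein rate $\sqrt d/N$ has been extended to larger classes of targets by Arsenyan, Vardanyan and Dalalyan \cite{AVD}, St\'ephanovitch \cite{Steph} and Koike \cite{Koike}. Polylogarithmic dependence on the accuracy was obtained by Gatmiry, Chen and Salim \cite{GCS} and by Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR}. The bound of \cite{GCS} is dimension-free for a compactly supported law convolved with an isotropic Gaussian. Under an operator norm bound on the Jacobian of the score, \cite{CCDR} gives $\tO(\sqrt{Ld})$. For general targets, the complexity $\widetilde\Theta(\sqrt d)$ and its trade-off with the score error were determined in \cite{Settle,WZ}.

\underline{Exact oracles}
The closest work in method is the preprint of OpenAI \cite{OAI}. It samples well-conditioned log-concave laws with $d^{o(1)}$ exact gradient queries; see \cite{Guo,ZS} for later work in that model. Two ideas used below are due to \cite{OAI}. The first is that a Poincar\'e inequality bounds every matrix flattening of a cumulant tensor. The second is that such bounds control derivatives along the probability flow at the price of one factor $\sqrt d$. There the order is fixed, and order-dependent constants and powers of $\log d$ are allowed. We need an order that grows with $d$, and we allow no factor $\log d$. Becker et al.\ \cite[Theorem~5.2]{Becker} bound the score-oracle complexity of collocation for log-concave targets, and Wainwright \cite{Wain} reduces score-based sampling to strongly log-concave subproblems. We claim no novelty for log-concave targets with exact scores. Our subject is non-log-concave targets whose scores are known only in $L^2$.

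\underline{Lipschitz bounds and solvers}
The Hessian bound for log-Lipschitz perturbations in Proposition~\ref{prop:examples} is essentially that of Brigati and Pedrotti \cite{BP}. Alternating the flow with forward noise is the restart idea of \cite{Restart}, also analyzed in \cite{JZ}. Polynomial approximation of trajectories is used in \cite{LSV,GCS,Settle}. Wang and Zhang \cite{WZ} perturb their query points by Gaussian noise, and they fit polynomials along curves that preserve the marginals. Section~\ref{sec:robust} uses both devices, at a noise scale that involves no power of $d$.

\medskip
\textbf{The contributions are as follows.}
\begin{itemize}
\item We bound all derivatives of the score along the probability flow, with explicit constants, from a one-sided Hessian bound alone (Theorem~\ref{thm:reg}).
\item Under weaker hypotheses than those of \eqref{eq:WW}, we reduce the Wasserstein complexity to a polylogarithm of $(M_2+\Tr C)/\epsilon_0^2$ (Theorem~\ref{thm:W2}).
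\item We remove all regularity assumptions on the learned score, together with the exponential stability constant (Theorem~\ref{thm:TV}). The cost is then linear in $L$ up to logarithms, and this exponent is optimal (Remark~\ref{rmk:opt}).
\end{itemize}

\section{Preliminaries}

\subsection{Background and setting}

Let $C$ be a symmetric positive-definite $d\times d$ matrix. The forward process is
\[
dX_t=-\tfrac12X_t\,dt+\sqrt C\,dB_t,\qquad X_0\sim P_0 .
\]
Its law at time $t$ is $P_t$, its density is $p_t$, and its score is $s(t,x)=C\nabla\log p_t(x)$. The learned score $s_\theta$ is a Borel function, with error
\[
\varepsilon(t)^2=\E|s_\theta(t,X_t)-s(t,X_t)|^2 .
\]
Throughout, the time $t$ and the \emph{level} $v$ are related by $v=e^t-1$. The rescaled variable $Z_v=e^{t/2}X_t$ has law $P_0*\N(0,vC)$. These laws are transported by the probability flow
\begin{equation}\label{eq:flow}
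\frac{dz}{dv}=-f(v,z),\qquad f(v,z)=\tfrac12e^{-t/2}s(t,e^{-t/2}z).
\end{equation}
We define $f_\theta$ from $s_\theta$ by the same formula.

\paragraph{Time discretization}
We use an explicit Runge--Kutta method with nonnegative weights, all of whose stages are accurate.

\begin{lemma}\label{lem:RK}
For every integer $k\ge1$ there are $J=\cO(k^3)$, nodes $0=c_0<\dots<c_J=1$ with gaps $b_i=c_{i+1}-c_i$, and weights $(a_{ji})_{0\le i<j\le J}$ such that:
\begin{enumerate}[(i)]
\item $0\le a_{ji}\le2b_i$ and $\sum_{i<j}a_{ji}=c_j$;
\item if $c_j>2^{-k}$, then $\sum_{i<j}a_{ji}P(c_i)=\int_0^{c_j}P$ for every polynomial $P$ of degree less than $k$.
\end{enumerate}
\end{lemma}

The nodes are explicit, and the weights solve a linear program that depends only on $k$.

Fix $0<\delta<1\le T$, a number $L\ge1$, and an integer $k\ge T+\log(1/\delta)$. Set
\[
N_b=\lceil800Lk^2\rceil,\qquad v_n=(e^T-1)(1-\tau)^n,
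\]
where $\tau$ is determined by $v_{N_b}=e^\delta-1$. Since $\log(v_0/v_{N_b})\le k$,
\begin{equation}\label{eq:tau}
\tau N_b\le k,\qquad \tau\le\frac1{800Lk}.
\end{equation}
Block $n$ follows the flow from level $v_n$ down to $v_{n+2}$, and then adds noise to return to $v_{n+1}$. Put
\[
\eta_n=v_n-v_{n+2},\qquad \sigma_n^2=v_{n+1}-v_{n+2},\qquad v_{n,i}=v_n-c_i\eta_n,
\]
and let $t_n,t_{n,i}$ be the times of the levels $v_n,v_{n,i}$. Draw $Y_0\sim\N(0,e^TC)$. For $n=0,\dots,N_b-1$, compute
\begin{equation}\label{eq:scheme}
y_0=Y_n,\qquad y_j=y_0+\eta_n\sum_{i<j}a_{ji}f_\theta(v_{n,i},y_i)\quad(1\le j\le J),\qquad Y_{n+1}=y_J+\sigma_n\zeta_n,
\end{equation}
with independent $\zeta_n\sim\N(0,C)$. The output is $e^{-\delta/2}Y_{N_b}$, and $Q$ denotes its law. The scheme makes $N=JN_b=\cO(Lk^5)$ evaluations. It does not use the matrix $A$ of a Gaussian tail target.

\paragraph{General notation}
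We write $|\cdot|$ for the Euclidean (Hilbert--Schmidt) norm of a vector or tensor, $\|\cdot\|$ for the operator norm, $|x|_A^2=x\cdot A^{-1}x$, and $\|X\|_2=(\E|X|^2)^{1/2}$. In our results and proofs, $\lesssim$ and $\cO$ hide absolute constants only, and $\tO$ also hides logarithms.

\begin{assumption}\label{ass:moment}
$M_2=\E|X_0|^2<\infty$. We set $M_0=\max\{\Tr C,M_2,1\}$.
\end{assumption}

\subsection{Foundational ideas based on the heat equation}\label{sec:ideas}

Let $q_v=e^{-U(v,\cdot)}$ be the density of $C^{-1/2}Z_v$. It solves $2\partial_vq=\Delta q$, so
\begin{equation}\label{eq:HJ}
2\partial_vU=\Delta U-|\nabla U|^2,\qquad f(v,\sqrt Cx)=-\tfrac12\sqrt C\,\nabla U(v,x).
\end{equation}
The derivative along the flow and the generator of the forward process are
\[
D=\partial_v+\tfrac12\nabla U\cdot\nabla,\qquad \cA=\partial_v+\tfrac12\Delta .
\]
A direct expansion of $D^j\nabla U$ contains Laplacians and factors $\nabla U$, each of which costs a power of $d$. We avoid both by using
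\[
\partial_i^*F=-q^{-1}\partial_i(qF),\qquad \cL=\sum_i\partial_i^*\partial_i,\qquad \cB F=q^{-1}(2\partial_v-\Delta)(qF).
\]
Here $\partial_i^*=\partial_iU-\partial_i$ is the adjoint of $\partial_i$ in $L^2(q_v)$. Explicitly, $\cL=-\Delta+\nabla U\cdot\nabla$ and $\cB=2\partial_v-\Delta+2\nabla U\cdot\nabla$. Hence
\begin{equation}\label{eq:ops}
D=\tfrac12(\cB-\cL),\qquad \cA=\tfrac12\cB-\cL .
\end{equation}
The operators $\cB,\partial_1^*,\dots,\partial_d^*$ commute, because they are conjugates of operators with constant coefficients. This lets us write $D^j\nabla U$ as a sum of iterated adjoints applied to contractions of the tensors $\nabla^nU$, $n\ge2$. Each contraction can be read as a product of matrices, so no trace is ever taken.

\section{Results}

Section~\ref{sec:reg} states the derivative bounds, and Section~\ref{sec:main} the Wasserstein bound. Section~\ref{sec:robust} treats irregular learned scores, and Section~\ref{sec:bayes} gives an application. The proofs are in Appendix~\ref{app:proofs}.

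\subsection{Derivative bounds for the score}\label{sec:reg}

\begin{assumption}\label{ass:L}
For all $t\ge\delta/2$ and $x\in\R^d$,
\[
(1-e^{-t})\,\sqrt C\,\nabla^2\log p_t(x)\,\sqrt C\preceq LI_d .
\]
Equivalently, $v\nabla^2\log q_v\preceq LI_d$ at the corresponding levels.
\end{assumption}

\begin{proposition}\label{prop:examples}
Assumption~\ref{ass:L} holds in each of the following cases.
\begin{enumerate}[(i)]
\item $p_0\propto e^{-V+h}$, where $V-|x|_A^2/2$ is convex for some positive-definite $A$, and $L_h:=\sup|\sqrt C\nabla h|<\infty$. One can take $L=1+KL_h^2/2$, with $K=\|C^{-1/2}AC^{-1/2}\|$.
\item $P_0$ is log-concave. One can take $L=1$.
\item $C=I_d$ and $P_0$ is supported in a ball of radius $R$. One can take $L=\max\{1,2R^2/\delta\}$.
\end{enumerate}
\end{proposition}

Gaussian tail targets fall under (i) with $V=|x|_A^2/2$. Three conditions of \cite{WW} are not needed: the bound on $\nabla^2h$, the bound on $\|CA^{-1}\|$, and the commutation of $A$ and $C$.

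\begin{theorem}\label{thm:reg}
Suppose that Assumption~\ref{ass:L} holds. Let $v\ge\frac34(e^\delta-1)$ and $\mu(v)=9\sqrt{L/v}$. For every constant $d\times d$ matrix $G$ and all integers $j,n\ge0$,
\begin{align}
\|D^j(G\nabla U)\|_{L^2(q_v)}&\le|G|\,(2j)!\,\mu(v)^{2j+1},\label{eq:regD}\\
\|\nabla^n\cA^j(G\nabla U)\|_{L^2(q_v)}&\le|G|\,(2j+n)!\,\mu(v)^{2j+n+1}.\label{eq:regA}
\end{align}
\end{theorem}

See Appendix~\ref{proof:reg} for the proof. We apply the theorem with $G=\sqrt C$, for which $|G|=\sqrt{\Tr C}$.

\subsection{Main convergence theorem}\label{sec:main}

As in \cite{WW}, the score error is measured under the true marginals and averaged over the grid. Let $\varepsilon_{n,i}^2$ be the mean of $\varepsilon(t)^2$ over the evaluations made in stage $i$ of block $n$. For \eqref{eq:scheme}, this is just $\varepsilon(t_{n,i})^2$. The blocks cover each time at most twice, which explains the normalization below.

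\begin{assumption}\label{ass:error}
$\displaystyle\frac1{2T}\sum_{n<N_b}\sum_{i<J}(t_{n,i}-t_{n,i+1})\,\varepsilon_{n,i}^2\le\epsilon^2$.
\end{assumption}

\begin{assumption}\label{ass:lip}
There is a nonincreasing $\beta:(0,\infty)\to[0,\infty)$ with $\bar L=\int_0^\infty\beta<\infty$ such that, at every grid time $t=t_{n,i}$ and for all $x,x'$,
\[
|s_\theta(t,x)-s_\theta(t,x')|\le\frac{L\,|x-x'|}{1-e^{-t}},\qquad
\langle s_\theta(t,x)-s_\theta(t,x'),x-x'\rangle\le(\beta(t)-1)|x-x'|^2 .
\]
\end{assumption}

\begin{theorem}\label{thm:W2}
Under Assumptions~\ref{ass:moment}--\ref{ass:lip}, scheme \eqref{eq:scheme} makes $\cO(Lk^5)$ evaluations and satisfies
\begin{equation}\label{eq:main}
\W^2(P_0,Q)\lesssim K_1\Big(e^{-2T}(M_2+\Tr C)+\epsilon^2T+L\Tr(C)\,4^{-k}\Big)+\delta M_0,
\end{equation}
where $K_1=e^{5\bar L/2+L}$.
\end{theorem}

See Appendix~\ref{proof:W2} for the proof. Choosing the parameters gives the complexity.

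\begin{corollary}\label{cor:W2}
Let $0<\epsilon_0<1$. Take $\delta=\epsilon_0^2/M_0$, $T=\log(K_1M_0/\epsilon_0^2)$ and $k=\lceil2T\rceil$. Under Assumptions~\ref{ass:moment}--\ref{ass:lip},
\[
\W(P_0,Q)\lesssim\epsilon_0+\sqrt{K_1T}\,\epsilon,\qquad N=\cO\Big(L\log^5\frac{K_1M_0}{\epsilon_0^2}\Big).
\]
\end{corollary}

\begin{remark}[Comparison with \eqref{eq:WW}]
The constants of \cite{WW} are
\[
L_0=\max\{1,K\}^2\big(\sup\|C\nabla^2h\|+L_h^2\big),\qquad L_2=\max\{\|I-CA^{-1}\|,\|AC^{-1}-I\|\}.
\]
Their assumption on the learned score gives $\|\nabla s_\theta+I\|\le(L_0+L_2)e^{-t}$ at the grid times. So the hypotheses of their main theorem, imposed on our grid, imply ours with
\[
\beta(t)=(L_0+L_2)e^{-t},\qquad L=1+\tfrac12(L_0+L_2),\qquad K_1=e^{1+3(L_0+L_2)} .
\]
The constant in \eqref{eq:WW} is at least $e^{4+3(L_0+L_2)}$. Up to an absolute factor, the initialization and score terms in \eqref{eq:main} are therefore no larger than those in \eqref{eq:WW}.
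\end{remark}

\subsection{Convergence without regularity of the learned score}\label{sec:robust}

In this subsection $C=I_d$; the map $x\mapsto C^{-1/2}x$ reduces the general model to this case. Without Assumption~\ref{ass:lip}, the learned score may be very wrong at the particular points $y_i$. We therefore evaluate it at random nearby points and extrapolate back. Put
\[
\mu_n=10\sqrt{L/v_n},\qquad \psi_n=\frac1{8k^2\mu_n},\qquad w_\nu=(-1)^{\nu+1}\binom{2k}{k+\nu}\Big/\binom{2k}{k}.
\]
The \emph{randomized scheme} is \eqref{eq:scheme} with $f_\theta(v_{n,i},y_i)$ replaced by
\begin{equation}\label{eq:jitter}
\sum_{0<|\nu|\le k}w_\nu\,f_\theta\big(v_{n,i}+\nu^2\psi_n^2,\ y_i+\nu\psi_n\xi_{n,i}\big),
\end{equation}
where the $\xi_{n,i}\sim\N(0,I_d)$ are independent, one for each stage. A stage now makes $2k$ evaluations.

\begin{theorem}\label{thm:TV}
Under Assumptions~\ref{ass:moment}--\ref{ass:error}, the randomized scheme makes $\cO(Lk^6)$ evaluations, and its output law $Q$ satisfies
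\[
\TV(P_\delta,Q)^2\lesssim e^{-T}(M_2+d)+k^6\epsilon^2T+Ld\,k^8\,4^{-k}.
\]
\end{theorem}

\begin{corollary}\label{cor:robust}
Let $0<\epsilon_0<1$, and suppose that Assumptions~\ref{ass:moment}--\ref{ass:error} hold for the parameters chosen below.
\begin{enumerate}[(i)]
\item With $T=\log(eM_0/\epsilon_0^2)$ and $k=\lceil T+\log(L/\delta)\rceil$,
\[
\TV(P_\delta,Q)\lesssim\epsilon_0+k^3\sqrt T\,\epsilon,\qquad N=\cO\Big(L\log^6\frac{2LM_0}{\delta\epsilon_0}\Big).
\]
\item Let $\rho\ge1$ satisfy $\E(|X_0|-\rho)_+^2\le\epsilon_0^2$, and let $\Pi$ be the projection onto the ball $\{|x|\le\rho\}$. Take $\delta=\epsilon_0^2/M_0$, and choose $T,k$ as in (i) for the accuracy $\epsilon_0^2/\rho^2$. Then
\[
\W^2(P_0,\Pi_\#Q)\lesssim\epsilon_0^2+\rho^2k^3\sqrt T\,\epsilon,\qquad N=\cO\Big(L\log^6\frac{2LM_0\rho}{\epsilon_0}\Big).
\]
For $p_0\propto\exp(-|x|_A^2/2+h)$, one can choose $\rho$ so that
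\[
N=\cO\Big((1+KL_h^2)\log^6\frac{2d(1+K)(1+L_h)}{\epsilon_0}\Big).
\]
\end{enumerate}
\end{corollary}

See Appendix~\ref{proof:TV} for the proofs. No constant here is exponential in $L$. In (i), a score error of order $\epsilon_0$, up to logarithms, is enough. Part (ii) asks for the smaller order $\epsilon_0^2/\rho^2$.

\begin{remark}[The exponent of $L$]\label{rmk:opt}
Consider laws on a cube $[-R,R]^d$ convolved with $\N(0,\gamma^2I_d)$, for fixed $R>2\gamma>0$. Fix $b>0$, and let the $L^2$ error in $\nabla\log q_v$ be at most $d^{-b}/\sqrt v$. Wang and Zhang \cite[Section~2.2]{WZ} show that a fixed TV accuracy of at most $0.1$ then requires $\widetilde\Omega(d^{1-2b})$ evaluations. These targets satisfy Assumption~\ref{ass:L} with $L$ of order $d$. Corollary~\ref{cor:robust}(i) applies to them with $\delta=d^{-2}$ and $\epsilon^2T=\tO(d^{-2b})$. Since $b$ is arbitrary, the factor $L$ in its cost cannot be replaced by $L^{1-c}$ for any $c>0$.
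\end{remark}

\begin{remark}[Limits of the results]
The powers of the logarithms and the numerical constants are not optimized. Assumption~\ref{ass:L} is uniform in $x$, whereas \cite{JL,CCDR} only need a bound with high probability. When $L$ is large, as in Proposition~\ref{prop:examples}(iii), we do not improve on \cite{GCS,CCDR,Settle}.
\end{remark}

\subsection{Application to Bayesian inverse problems}\label{sec:bayes}

Take a prior $\N(0,C)$ and an observation $y$ of $g(x)$ with noise $\N(0,\Sigma)$. Suppose that $g$ is bounded and has a bounded first derivative. The posterior is
\[
p_0(x)\propto\exp\big(-\tfrac12|x|_C^2-\tfrac12|g(x)-y|_\Sigma^2\big).
\]
By Proposition~\ref{prop:examples}(i) with $A=C$, Assumption~\ref{ass:L} holds for every
\[
L\ge1+\tfrac12\|C\|\,\|\Sigma^{-1}\|^2\,\big(\sup\|\nabla g\|\big)^2\big(\sup|g|+|y|\big)^2 .
\]
If the learned score satisfies Assumptions~\ref{ass:error} and~\ref{ass:lip}, Corollary~\ref{cor:W2} applies. Its bound does not contain $d$. It is thus uniform over finite-dimensional discretizations of a trace-class prior, as long as $L$, $\bar L$ and $M_0$ stay bounded.

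\begin{thebibliography}{99}\small
\bibitem{AVD} V. Arsenyan, E. Vardanyan, A. Dalalyan. Assessing the quality of denoising diffusion models in Wasserstein distance: noisy score and optimal bounds. 2025.
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Becker} C. Becker, T. Kargin, K. Hassibi, A. Ozdaglar, P. A. Parrilo. Elliptic sampling: optimal interpolant schedules for Gaussians and beyond. arXiv:2611.18542.
\bibitem{BP} G. Brigati, F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.
\bibitem{Settle} F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
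\bibitem{GNZ} X. Gao, H. M. Nguyen, L. Zhu. Wasserstein convergence guarantees for a general class of score-based generative models. \emph{J. Mach. Learn. Res.} 26, 2025.
\bibitem{GCS} K. Gatmiry, S. Chen, A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
\bibitem{Guo} W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
\bibitem{HST} E. Hille, G. Szeg\H o, J. D. Tamarkin. On some generalizations of a theorem of A. Markoff. \emph{Duke Math. J.} 3:729--739, 1937.
\bibitem{JZ} N. Jain, T. Zhang. A sharp KL-convergence analysis for diffusion models under minimal assumptions. 2025.
\bibitem{JL} Y. Jiao, G. Li. Instance-dependent convergence theory for diffusion models. 2024.
\bibitem{Koike} Y. Koike. Wasserstein bounds for denoising diffusion probabilistic models via the F\"ollmer process. arXiv:2605.18069.
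\bibitem{LSV} Y. T. Lee, Z. Song, S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. 2018.
\bibitem{OAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, September 26, 2026.
\bibitem{Song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
\bibitem{Steph} A. St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065.
\bibitem{Wain} M. J. Wainwright. Fast score-based sampling via log-concave reductions. arXiv:2512.24152.
\bibitem{WZ} S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
\bibitem{WW} X. Wang, Z. Wang. Wasserstein bounds for generative diffusion models with Gaussian tail targets. arXiv preprint, December 2024.
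\bibitem{Restart} Y. Xu, M. Deng, X. Cheng, Y. Tian, Z. Liu, T. Jaakkola. Restart sampling for improving generative processes. NeurIPS, 2023.
\bibitem{XP} Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
\bibitem{ZS} H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
\end{thebibliography}

\appendix
\section*{Appendix}
Section~\ref{app:proofs} contains the proofs. Section~\ref{app:constants} lists the constants.

\section{Proofs}\label{app:proofs}

We use two standard facts about an $m$-strongly log-concave law $\pi'$ \cite{BGL}. It satisfies the Poincar\'e inequality $\operatorname{Var}_{\pi'}F\le m^{-1}\E_{\pi'}|\nabla F|^2$. By the Talagrand and log-Sobolev inequalities, it also satisfies
\[
\W^2(\pi,\pi')\le m^{-2}\,\E_\pi|\nabla\log(d\pi/d\pi')|^2 .
\]

\subsection{Proof of Proposition~\ref{prop:examples}}

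Let $\pi$ be the law of $C^{-1/2}X_0$ given $C^{-1/2}Z_v=x$. Differentiating the Gaussian convolution gives
\begin{equation}\label{eq:tweedie}
v\nabla^2\log q_v(x)=v^{-1}\Cov(\pi)-I_d .
\end{equation}
Case (iii) follows from $\Cov(\pi)\preceq R^2I_d$ and $v\ge\delta/2$. In case (ii), $q_v$ is log-concave.

In case (i), $\pi\propto e^{h(\sqrt C\,\cdot)}\pi'$, where $\pi'$ is $m$-strongly log-concave with $m=1/K+1/v$. Hence $\W(\pi,\pi')\le L_h/m$. The standard deviation in a fixed unit direction is $1$-Lipschitz with respect to $\W$. Since $m\sqrt v\ge2/\sqrt K$,
\[
\sqrt{\|\Cov(\pi)\|/v}\le\frac1{\sqrt{mv}}+\frac{L_h}{m\sqrt v}\le1+\tfrac12\sqrt KL_h .
\]
So \eqref{eq:tweedie} is at most $\sqrt KL_h+KL_h^2/4\le1+KL_h^2/2$. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}\label{proof:reg}

For a tensor of order $n\ge2$, divide its slots into two nonempty groups and view it as a matrix from one group to the other. Let $\|\cdot\|_*$ be the largest operator norm obtained in this way.

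The next lemma and its proof by Appell polynomials are from \cite{OAI}, where the constant is $n^{\cO(n)}$. The majorant in the last step gives the constant $(n-1)!$ that we need.

\begin{lemma}\label{lem:cumulant}
Let $Y$ be $\alpha^{-2}$-strongly log-concave. Its cumulant tensors satisfy $\|\kappa_n\|_*\le(n-1)!\,\alpha^n$ for $n\ge2$.
\end{lemma}

\begin{proof}
Let $\Lambda(u)=\log\E e^{u\cdot Y}$. Define symmetric tensors $H_a(y)$ by
\[
e^{u\cdot y-\Lambda(u)}=\sum_{a\ge0}\langle u^{\otimes a},H_a(y)\rangle .
\]
Then $H_0=1$ and $\E H_a(Y)=0$ for $a\ge1$. If $S$ is a symmetric tensor with slices $S_i$, then $\partial_i\langle S,H_a\rangle=\langle S_i,H_{a-1}\rangle$. By induction, the Poincar\'e inequality gives $\E\langle S,H_a(Y)\rangle^2\le\alpha^{2a}|S|^2$. So the matrix $R_{ab}=\E[H_a(Y)\otimes H_b(Y)]$ has operator norm at most $\alpha^{a+b}$.

Near the origin,
\[
\Lambda(u+u')-\Lambda(u)-\Lambda(u')=\log\Big(1+\sum_{a,b\ge1}\langle u^{\otimes a},R_{ab}\,u'^{\otimes b}\rangle\Big).
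\]
Compare the parts of bidegree $(a,b)$, where $a,b\ge1$ and $a+b=n$. The left side gives $\kappa_n/(a!\,b!)$. The right side gives a linear combination of tensor products of the matrices $R_{a'b'}$, symmetrized within each group of slots. Operator norms multiply under tensor products and do not increase under symmetrization. So the norm is at most $\alpha^n$ times the coefficient of $x^ay^b$ in
\[
-\log\Big(1-\frac{xy}{(1-x)(1-y)}\Big)=-\log(1-x-y)+\log(1-x)+\log(1-y).
\]
That coefficient is $(n-1)!/(a!\,b!)$.
\end{proof}

\begin{lemma}\label{lem:space}
Let $v\ge\frac34(e^\delta-1)$ and $\lambda=\sqrt{6L/v}$. Under Assumption~\ref{ass:L}, $\|\nabla^nU(v,x)\|_*\le(n-1)!\,\lambda^n$ for all $x$ and all $n\ge2$.
\end{lemma}

\begin{proof}
Let $r=v/(1+2L)$ and $v'=v-r=2Lr$. Then $v'\ge\frac23v\ge e^{\delta/2}-1$, so Assumption~\ref{ass:L} applies at level $v'$. The law proportional to $q_{v'}(y)e^{-|x-y|^2/2r}$ is therefore strongly log-concave, with constant $1/r-L/v'=1/(2r)$. Let $\kappa_n$ be its cumulants. Since $q_v=q_{v'}*\N(0,rI_d)$,
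\[
\nabla^2U=r^{-1}I_d-r^{-2}\kappa_2,\qquad\nabla^nU=-r^{-n}\kappa_n\quad(n\ge3).
\]
For $n=2$, use $0\preceq\kappa_2\preceq2rI_d$. For $n\ge3$, use Lemma~\ref{lem:cumulant} with $\alpha^2=2r$. In both cases the norm is at most $(n-1)!\,(2/r)^{n/2}$, and $2/r\le\lambda^2$.
\end{proof}

In particular, the smooth field $\nabla U$ is globally Lipschitz, so the flow \eqref{eq:flow} exists and transports the marginals. Under $q_v$, the vector $\nabla U$ is a conditional expectation of a Gaussian vector, so it has all moments. Every polynomial in the spatial derivatives of $U$ thus lies in every $L^p(q_v)$, $p<\infty$. This justifies the integrations by parts below.

\paragraph{Step 1: networks}
A \emph{network} is an ordered list of nodes. The first node carries $G$. Each later node $u$ carries a tensor $\nabla^{n_u}U$ with $n_u\ge2$. Some disjoint pairs of slots, belonging to different nodes, are contracted. The other slots are \emph{free}.

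A slot is \emph{incoming} if it is contracted with an earlier node, and \emph{outgoing} otherwise. We require that
\begin{equation}\label{eq:adm}
\text{every node after the first has an incoming slot and an outgoing slot.}
\end{equation}
Let $\sT$ be the resulting tensor field, indexed by the free slots. It can be built by starting from $G$ and attaching the nodes in order. Each node acts as a matrix from its incoming slots to its outgoing slots. By \eqref{eq:adm} and Lemma~\ref{lem:space},
\begin{equation}\label{eq:pointwise}
|\sT|\le|G|\prod_u(n_u-1)!\,\lambda^{n_u}\qquad\text{at every point.}
\end{equation}

A \emph{term} is a network in which $j\ge0$ free slots are marked. Its value $\partial^{*j}\sT$ is obtained by applying $\partial^*_{i_1}\cdots\partial^*_{i_j}$ to $\sT$ and summing over the marked indices $i_1,\dots,i_j$. Its \emph{size} and \emph{weight} are
\[
\ell=j+\sum_un_u,\qquad\omega=j!\prod_u(n_u-1)! .
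\]
An \emph{expression} of size $\ell$ is a finite linear combination of terms of size $\ell$, with coefficients independent of $(v,x)$. Its \emph{mass} is the sum of the weights multiplied by the absolute values of the coefficients. Since $\partial_iU=\partial_i^*1$, the field $G\nabla U$ is a term of size $1$ and weight $1$.

\paragraph{Step 2: the action of $\nabla$ and $\cL$}
For a set $I$ of slots, write $U_I=\partial_IU$. The rule $g\,\partial_i^*F=\partial_i^*(gF)+(\partial_ig)F$ iterates to
\[
g\,\partial_I^*F=\sum_{S\subseteq I}\partial^*_{I\setminus S}\big((\partial_Sg)F\big).
\]
Take $g=U_a$. Since $\partial_a=U_a-\partial_a^*$ and the adjoints commute,
\[
\partial_a\partial_I^*\sT=\partial_I^*\partial_a\sT+\sum_{\emptyset\ne S\subseteq I}\partial^*_{I\setminus S}(U_{aS}\,\sT).
\]
By the product rule, the first part adds a free slot to one node $u$. This multiplies the weight by $n_u$. The second part appends a last node, with incoming slots $S$ and outgoing slot $a$. Its total weight, divided by $\omega$, is
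\[
\sum_{r=1}^j\binom jr\frac{r!\,(j-r)!}{j!}=j .
\]
Both operations preserve \eqref{eq:adm}, raise the size by one, and do not raise the number of marks. So $\nabla$ maps an expression of size $\ell$ to one of size $\ell+1$, and multiplies its mass by at most $\ell$.

The operator $\cL$ applies $\nabla$ and then marks the new slot. It raises the size by two and multiplies the mass by at most $\ell(\ell+1)$.

\paragraph{Step 3: the action of $\cB$}
Because $\cB$ commutes with the adjoints, it acts directly on $\sT$. Its product rule is
\[
\cB(FF')=(\cB F)F'+F\,\cB F'-2\nabla F\cdot\nabla F' .
\]
Differentiating \eqref{eq:HJ} gives
\[
\cB U_I=-\sum_{\emptyset\ne S\subsetneq I}\ \sum_aU_{aS}\,U_{a(I\setminus S)} .
\]
So $\cB\sT$ is a sum, with coefficients $-1$, of networks of two kinds.

In the first kind, an ordered pair of distinct nodes $u,u'$, neither of them the first, is joined by a new contraction. This preserves \eqref{eq:adm} and multiplies the weight by $n_un_{u'}$.

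In the second kind, a node with slots $I$ is split into two nodes joined by a new contraction. They inherit the slots $S$ and $I\setminus S$. We put them consecutively in the place of the old node, in the following order. If $S$ contains an incoming slot and $I\setminus S$ contains an outgoing slot, put $S$ first. Otherwise, either all of $S$ is outgoing or all of $I\setminus S$ is incoming. In both cases, \eqref{eq:adm} shows that $I\setminus S$ contains an incoming slot and $S$ contains an outgoing slot, and we put $I\setminus S$ first. The new contraction is outgoing for the earlier node and incoming for the later one, so \eqref{eq:adm} is preserved. The splittings of a node of order $n$ have total relative weight
\[
\sum_{r=1}^{n-1}\binom nr\frac{r!\,(n-r)!}{(n-1)!}=n(n-1).
\]

Hence $\cB$ raises the size by two and multiplies the mass by at most $(\sum_un_u)^2\le\ell^2$. By \eqref{eq:ops}, the factor is at most $\ell(\ell+1)$ for $D$ and $\frac32\ell(\ell+1)$ for $\cA$. Starting from $G\nabla U$, we find that
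\begin{equation}\label{eq:mass}
\begin{aligned}
D^j(G\nabla U)&\ \text{ has size }2j+1\text{ and mass at most }(2j)!,\\
\nabla^n\cA^j(G\nabla U)&\ \text{ has size }2j+n+1\text{ and mass at most }(3/2)^j(2j+n)! .
\end{aligned}
\end{equation}

\paragraph{Step 4: the $L^2$ norm of a term}
Consider a term with $j$ marks, size $\ell$ and weight $\omega$. In $L^2(q_v)$,
\[
\|\partial^{*j}\sT\|^2=\langle\sT,\nabla^j\partial^{*j}\sT\rangle .
\]
By Step 2, $\nabla^j\partial^{*j}\sT$ is an expression of size $\ell+j$. Its mass is at most
\[
\omega\,\ell(\ell+1)\cdots(\ell+j-1)\le\omega\,j!\,4^\ell .
\]
Let $\partial^{*j'}\sT'$ be one of its terms, with weight $\omega'$. Then $j'\le j$, and $\langle\sT,\partial^{*j'}\sT'\rangle=\langle\nabla^{j'}\sT,\sT'\rangle$.

With its marks removed, $\sT$ has size $\ell-j$ and weight $\omega/j!$. So $\nabla^{j'}\sT$ is an expression without marks, of mass at most $(\omega/j!)\,j'!\,2^\ell$. By \eqref{eq:pointwise},
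\[
|\nabla^{j'}\sT|\le|G|\,\lambda^{\ell-j+j'}\,\frac{\omega\,j'!\,2^\ell}{j!},\qquad
|\sT'|\le|G|\,\lambda^{\ell+j-j'}\,\frac{\omega'}{j'!}.
\]
The product of these bounds is $|G|^2\lambda^{2\ell}2^\ell\omega\omega'/j!$. Summing over the terms gives
\[
\|\partial^{*j}\sT\|^2\le|G|^2(8\lambda^2)^\ell\omega^2 .
\]
So the $L^2$ norm of an expression of size $\ell$ is at most $|G|(8\lambda^2)^{\ell/2}$ times its mass. The theorem follows from \eqref{eq:mass}, since $\frac32\cdot8\lambda^2=72L/v\le\mu(v)^2$. \qed

\subsection{Proof of Lemma~\ref{lem:RK}, and the error of one block}

\begin{proof}[Proof of Lemma~\ref{lem:RK}]
We use Markov's inequality in $L^1$ \cite{HST}: there is an absolute constant $c_*$ such that
\[
\int_0^c|P'|\le\frac{c_*k^2}{c}\int_0^c|P|
\]
for every $c>0$ and every polynomial $P$ of degree at most $k$. Let $m=\lceil3c_*k^2\rceil$ and $J=m(k+1)$. Define
\[
c_j=(1+1/m)^{j-J}\quad(m\le j\le J),\qquad c_j=jc_m/m\quad(0\le j<m).
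\]
Then $c_m\le2^{-k}$. For $j\le m$, take $a_{ji}=b_i$.

For $j>m$, we have $b_i\le c_j/m$ for all $i<j$. So, for $\deg P<k$,
\[
\sum_{i<j}\int_{c_i}^{c_{i+1}}|P-P(c_i)|\le\frac{c_j}m\int_0^{c_j}|P'|\le\frac13\int_0^{c_j}|P| .
\]
It follows that $\int_0^{c_j}|P|\le\frac32\sum_{i<j}b_i|P(c_i)|$, and then that
\[
\Big|\int_0^{c_j}P-\sum_{i<j}b_iP(c_i)\Big|\le\frac12\sum_{i<j}b_i|P(c_i)| .
\]
By the Hahn--Banach theorem, the linear functional on the left equals $\sum_{i<j}u_ib_iP(c_i)$ for some numbers $|u_i|\le\frac12$. Take $a_{ji}=(1+u_i)b_i$. The choice $P=1$ gives $\sum_ia_{ji}=c_j$.
\end{proof}

Recall that $\mu_n=10\sqrt{L/v_n}$. By \eqref{eq:tau}, Theorem~\ref{thm:reg} applies at every level $v\ge v_{N_b+1}$, and
\begin{equation}\label{eq:scales}
\mu(v)\le\mu_n\ \text{ for }v\ge v_{n+2},\qquad\eta_n\le2\tau v_n,\qquad\eta_n\mu_n^2\le\frac1{4k},\qquad\eta_n\le3\sigma_n^2 .
\end{equation}

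\begin{lemma}\label{lem:defect}
Let $x(c)$ be the solution of \eqref{eq:flow} at level $v_n-c\eta_n$, where $x(0)$ has the law of $Z_{v_n}$. Put $x_i=x(c_i)$ and
\[
r_j=x_j-x_0-\eta_n\sum_{i<j}a_{ji}f(v_{n,i},x_i).
\]
Then $\|r_j\|_2\le\eta_n\mu_n\sqrt{\Tr C}\,2^{-k}$ for all $j\le J$.
\end{lemma}

\begin{proof}
Let $F(c)=f(v_n-c\eta_n,x(c))$, so that $x'=\eta_nF$. Each $x(c)$ has the marginal law of its level. By \eqref{eq:HJ} and \eqref{eq:regD},
\[
\|F^{(p)}(c)\|_2\le\tfrac12\mu_n\sqrt{\Tr C}\,(2p)!\,(\eta_n\mu_n^2)^p\qquad(p\ge0).
\]
If $c_j\le2^{-k}$, then $\|r_j\|_2\le2\eta_nc_j\sup_c\|F(c)\|_2$, which gives the claim.

Otherwise, let $P$ be the Taylor polynomial of $F$ at $0$ of degree $k-1$. Since $(2k)!/k!\le(2k)^k$, the integral form of the remainder and \eqref{eq:scales} give
\[
\|F(c)-P(c)\|_2\le\tfrac12\mu_n\sqrt{\Tr C}\,2^{-k}\qquad(0\le c\le1).
\]
The quadrature is exact on $P$, and its weights are nonnegative with sum at most $1$. So $\|r_j\|_2\le2\eta_n\sup_c\|F(c)-P(c)\|_2$.
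\end{proof}

Let $\Phi_n$ be the exact flow map from level $v_n$ to level $v_{n+2}$. Define the \emph{exact chain} by $\bar Z_{n+1}=\Phi_n(\bar Z_n)+\sigma_n\zeta_n$, where $\bar Z_0$ has the law of $Z_{v_0}$. Then $\bar Z_n$ has the law of $Z_{v_n}$ for every $n$. In particular, $e^{-\delta/2}\bar Z_{N_b}\sim P_\delta$. We also record that
\begin{equation}\label{eq:convert}
\|(f_\theta-f)(v,Z_v)\|_2=\tfrac12e^{-t/2}\varepsilon(t),\qquad\eta_nb_i\le e^{t_{n,i}}(t_{n,i}-t_{n,i+1}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:W2} and Corollary~\ref{cor:W2}}\label{proof:W2}

Let $\hat\Phi_n$ be the map $y_0\mapsto y_J$ in \eqref{eq:scheme}. By Assumption~\ref{ass:lip}, at each grid level $f_\theta(v,\cdot)$ is $L/(2v)$-Lipschitz, and
\begin{equation}\label{eq:oneside}
\langle f_\theta(v,z)-f_\theta(v,z'),z-z'\rangle\le\frac{\beta(t)-1}{2(1+v)}|z-z'|^2 .
\end{equation}
Within block $n$, the map $\eta_nf_\theta$ is therefore $\gamma$-Lipschitz, where $\gamma=2\tau L\le\frac12$.

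\paragraph{Local error}
Run the stages from $y_0=x_0=\bar Z_n$. Then
\[
y_j-x_j=\eta_n\sum_{i<j}a_{ji}\big[f_\theta(v_{n,i},y_i)-f_\theta(v_{n,i},x_i)\big]+\eta_n\sum_{i<j}a_{ji}(f_\theta-f)(v_{n,i},x_i)-r_j .
\]
The first sum has $L^2$ norm at most $\frac12\max_{i<j}\|y_i-x_i\|_2$. Induction on $j$, Lemma~\ref{lem:defect} and \eqref{eq:convert} give
\begin{equation}\label{eq:local}
E_n:=\|\hat\Phi_n(\bar Z_n)-\Phi_n(\bar Z_n)\|_2\le2\sum_{i<J}e^{t_{n,i}/2}(t_{n,i}-t_{n,i+1})\varepsilon_{n,i}+2\eta_n\mu_n\sqrt{\Tr C}\,2^{-k}.
\end{equation}

\paragraph{Stability}
Let $y_j,y_j'$ be the stages from two starting points, and let $e_j=y_j-y_j'$. By induction, $|e_j|\le2|e_0|$ and $|e_j-e_0|\le2\gamma|e_0|$. We have
\[
|e_J|^2=|e_0|^2+2\eta_n\sum_ia_{Ji}\langle f_\theta(v_{n,i},y_i)-f_\theta(v_{n,i},y_i'),e_0\rangle+|e_J-e_0|^2 .
\]
Replacing $y_i$ by $y_i'+e_0$ changes the middle term by at most $4\gamma^2|e_0|^2$. Now apply \eqref{eq:oneside}, with $a_{Ji}\ge0$ and $\sum_ia_{Ji}=1$. The Lipschitz constant $\Gamma_n$ of $\hat\Phi_n$ satisfies
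\[
\Gamma_n^2\le\exp\Big(\frac{\eta_n\beta(t_{n+2})}{1+v_{n+2}}-\frac{\eta_n}{1+v_n}+8\gamma^2\Big).
\]
The function $\beta(t)/(1+v)$ is nonincreasing in $v$, and its integral over $v>0$ is $\bar L$. Also $\eta_n\le\frac52(v_{n+2}-v_{n+3})$. So the first terms in the exponents sum to at most $\frac52\bar L$.

Next, $\eta_n=\tau(2-\tau)v_n$ and $t_n-t_{n+1}\le\tau v_n/((1-\tau)(1+v_n))$. Hence
\[
2(t_n-t_{n+1})-\frac{\eta_n}{1+v_n}\le4\tau^2\le\gamma^2 .
\]
Finally, $9\gamma^2N_b\le36\tau L^2k\le L$ by \eqref{eq:tau}. Together these give
\begin{equation}\label{eq:stab}
\prod_{n=m}^{N_b-1}\Gamma_n\le\sqrt{K_1}\,e^{-(t_m-\delta)}\qquad(0\le m\le N_b).
\end{equation}

\paragraph{Global error}
Drive $Y$ and $\bar Z$ by the same $\zeta_n$. Their initial laws are $\N(0,C)*\N(0,v_0C)$ and $P_0*\N(0,v_0C)$, so they can be coupled with $\|Y_0-\bar Z_0\|_2^2\le M_2+\Tr C$. We have $\|Y_{n+1}-\bar Z_{n+1}\|_2\le\Gamma_n\|Y_n-\bar Z_n\|_2+E_n$. By \eqref{eq:stab} and $\delta<1$,
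\[
\W(P_\delta,Q)\lesssim\sqrt{K_1}\Big(e^{-T}\sqrt{M_2+\Tr C}+\sum_ne^{-t_{n+1}}E_n\Big).
\]
Insert \eqref{eq:local}, and note that $e^{-t_{n+1}}\le2e^{-t_n}\le2e^{-t_{n,i}}$. Each time is covered at most twice, so $\sum_{n,i}e^{-t_{n,i}}(t_{n,i}-t_{n,i+1})\le2$. By Cauchy--Schwarz and Assumption~\ref{ass:error},
\[
\sum_{n,i}e^{-t_{n,i}/2}(t_{n,i}-t_{n,i+1})\varepsilon_{n,i}\le2\epsilon\sqrt T .
\]
For the second part of \eqref{eq:local}, the bound $\eta_n\le2(v_n-v_{n+1})$ gives
\[
\sum_ne^{-t_n}\eta_n\mu_n\le20\sqrt L\int_0^\infty\frac{dv}{(1+v)\sqrt v}=20\pi\sqrt L .
\]
This bounds $\W^2(P_\delta,Q)$ by the first part of \eqref{eq:main}. The theorem follows because
\[
\W^2(P_0,P_\delta)\le(1-e^{-\delta/2})^2M_2+(1-e^{-\delta})\Tr C\le2\delta M_0 .
\]

In Corollary~\ref{cor:W2}, we have $T\ge1$ and $\log(1/\delta)\le T$, so $k=\lceil2T\rceil$ is admissible. Since $L\le K_1$ and $4^{-k}\le e^{-2T}$, every term of \eqref{eq:main} other than the score term is $\cO(\epsilon_0^2)$. \qed

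\subsection{Proof of Theorem~\ref{thm:TV} and Corollary~\ref{cor:robust}}\label{proof:TV}

Here $C=I_d$ and $f=-\frac12\nabla U$. We first check that \eqref{eq:jitter} is accurate for the true score.

\begin{lemma}\label{lem:extrap}
Let $v\ge v_{n+2}$, and let $X\sim q_v$ and $\xi\sim\N(0,I_d)$ be independent. Then
\[
\Big\|\sum_{0<|\nu|\le k}w_\nu f(v+\nu^2\psi_n^2,X+\nu\psi_n\xi)-f(v,X)\Big\|_2\le k\mu_n\sqrt d\,2^{-k}.
\]
\end{lemma}

\begin{proof}
Fix $0<|\alpha|\le k\psi_n$. Let $B$ be a Brownian motion independent of $X$, so that $X+B_r\sim q_{v+r}$. We may take $\xi=B_{\alpha^2}/\alpha$. It\^o's formula reads
\[
F(v+r,X+B_r)=F(v,X)+\int_0^r\cA F\,dr'+\int_0^r\nabla F\,dB_{r'} .
\]
Apply it to $f$ with $r=\alpha^2$, then to the integrands, and continue to depth $k$. The operators $\cA$ and $\nabla$ commute.

For $j+p<k$, collect the terms with $j$ time integrals and $p$ stochastic integrals. Their coefficient is $\nabla^p\cA^jf(v,X)$, which is symmetric in its $p$ derivative slots. By the product rule, the integrals sum to $r^j/j!$ times the $p$-fold iterated It\^o integral of $B$. The symmetrization of that integral is $\alpha^p\mathrm{He}_p(\xi)/p!$, where $\mathrm{He}_p$ is the Hermite tensor. These terms therefore add up to
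\[
P(\alpha)=\sum_{j+p<k}\frac{\alpha^{2j+p}}{j!\,p!}\big\langle\nabla^p\cA^jf(v,X),\mathrm{He}_p(\xi)\big\rangle .
\]
This is a polynomial in $\alpha$ of degree less than $2k$. Its coefficients depend only on $(X,\xi)$, and $P(0)=f(v,X)$.

The remainder consists of $2^k$ iterated integrals, each with $j+p=k$. A time integral multiplies the supremum over time of the $L^2$ norm by at most $\alpha^2$. By It\^o's isometry, a stochastic integral multiplies it by at most $|\alpha|$. Note that $2k\mu_n|\alpha|\le\frac14$ and $k\le2j+p\le2k$. By \eqref{eq:regA}, each of these integrals has norm at most
\[
\tfrac12\mu_n\sqrt d\,(2j+p)!\,(\mu_n|\alpha|)^{2j+p}\le\tfrac12\mu_n\sqrt d\,4^{-k}.
\]
Thus $\|f(v+\alpha^2,X+\alpha\xi)-P(\alpha)\|_2\le\frac12\mu_n\sqrt d\,2^{-k}$. This estimate involves only the law of $(X,\xi)$, so it holds for all such $\alpha$ with the same $\xi$.

The central difference of order $2k$ vanishes on $P$, which means that $\sum_\nu w_\nu P(\nu\psi_n)=P(0)$. Since $\sum_\nu|w_\nu|\le2k$, the lemma follows.
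\end{proof}

\paragraph{One block}
Fix $n$, and drop it from $\eta_n,\mu_n,\psi_n,\sigma_n$ and $\xi_{n,i}$. Run the randomized stages from $y_0=x_0\sim q_{v_n}$, with $x_i$ and $r_j$ as in Lemma~\ref{lem:defect}. Put $e_i=y_i-x_i$.

The difference between \eqref{eq:jitter} and $f(v_{n,i},x_i)$ is a sum $\mathcal E_i+\mathcal R_i+\chi_i$. The first part is the score error,
\[
\mathcal E_i=\sum_\nu w_\nu(f_\theta-f)(v_{n,i}+\nu^2\psi^2,y_i+\nu\psi\xi_i).
\]
The second part, $\mathcal R_i$, comes from replacing $y_i$ by $x_i$ in the same combination of values of $f$. The third part, $\chi_i$, is the error in Lemma~\ref{lem:extrap} at $(x_i,\xi_i)$. By Assumption~\ref{ass:L} and \eqref{eq:tweedie}, $f(v,\cdot)$ is $L/(2v)$-Lipschitz. So $\eta|\mathcal R_i|\le4k\tau L|e_i|\le\frac12|e_i|$, and
\begin{equation}\label{eq:path}
|e_j|\le\tfrac12\max_{i<j}|e_i|+2\eta\sum_{i<j}b_i(|\mathcal E_i|+|\chi_i|)+|r_j| .
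\end{equation}

Let $\varrho=\psi/(2\sqrt k)$, and define the events
\[
\mathsf G_i=\{|e_i|\le\varrho,\ |e_i\cdot\xi_i|\le\psi\},\qquad\mathsf B_i=\{|e_i|\le\varrho,\ |e_i\cdot\xi_i|>\psi\}.
\]
The vector $\xi_i$ is independent of $(x_i,y_i)$. Hence $\mathbb P(\mathsf B_i)\le2e^{-2k}\le2\cdot4^{-k}$.

Let $\alpha=\nu\psi$ with $\nu\neq0$. At the query point $y_i+\alpha\xi_i$, the ratio of the density of $\N(y_i,\alpha^2I_d)$ to that of $\N(x_i,\alpha^2I_d)$ is
\[
\exp\Big(\frac{|e_i|^2}{2\alpha^2}+\frac{e_i\cdot\xi_i}\alpha\Big).
\]
On $\mathsf G_i$ this is at most $e^{3/2}$. Conditioning on $(x_i,y_i)$ gives, for every Borel $F\ge0$,
\[
\E\big[\mathbf 1_{\mathsf G_i}F(y_i+\alpha\xi_i)\big]\le e^{3/2}\,\E F(x_i+\alpha\xi_i).
\]
The point $x_i+\alpha\xi_i$ has exactly the law $q_{v_{n,i}+\alpha^2}$. By Cauchy--Schwarz and \eqref{eq:convert},
\begin{equation}\label{eq:Ei}
\E\big[\mathbf 1_{\mathsf G_i}|\mathcal E_i|^2\big]\lesssim k^2e^{-t_{n,i}}\varepsilon_{n,i}^2 .
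\end{equation}

Now set
\[
S=2\eta\sum_{i<J}b_i\big(\mathbf 1_{\mathsf G_i}|\mathcal E_i|+|\chi_i|\big)+\max_{j\le J}|r_j| .
\]
Suppose that $2S\le\varrho$ and that no $\mathsf B_i$ occurs. We claim that $|e_j|\le2S$ for all $j$. Indeed, $e_0=0$. If the claim holds for all $i<j$, then $\mathsf G_i$ occurs for all $i<j$, and \eqref{eq:path} gives $|e_j|\le S+S$. Markov's inequality now yields
\[
\Sigma_n:=\E\min\Big\{1,\frac{|e_J|^2}{\sigma^2}\Big\}\le4\,\E S^2\Big(\frac1{\sigma^2}+\frac1{\varrho^2}\Big)+2J\,4^{-k}.
\]
To bound $\E S^2$, use Jensen's inequality with $\sum_ib_i=1$, and $\max_j|r_j|^2\le\sum_j|r_j|^2$. Then \eqref{eq:convert}, \eqref{eq:Ei}, and Lemmas~\ref{lem:defect} and~\ref{lem:extrap} give
\[
\frac{\E S^2}\eta\lesssim k^2\sum_i(t_{n,i}-t_{n,i+1})\varepsilon_{n,i}^2+k^3\eta\mu^2d\,4^{-k}.
\]
By \eqref{eq:scales}, $\eta/\sigma^2\le3$, $\eta\mu^2\le1/(4k)$ and $\eta/\varrho^2=256k^5\eta\mu^2\le64k^4$. Summing over the $\cO(Lk^2)$ blocks, we obtain
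\begin{equation}\label{eq:Sigma}
\Sigma_*:=\sum_{n<N_b}\Sigma_n\lesssim k^6\epsilon^2T+Ld\,k^8\,4^{-k}.
\end{equation}

\paragraph{From blocks to total variation}
Write $\boldsymbol\xi_n=(\xi_{n,i})_{i<J}$. Let $\mathsf e_n(z,\boldsymbol\xi_n)$ be the last stage of block $n$ started at $z$, minus $\Phi_n(z)$. We compare three laws of a sequence $(z_0,\boldsymbol\xi_0,z_1,\dots,z_{N_b})$. In each of them $z_0\sim q_{v_0}$, the $\boldsymbol\xi_n$ are fresh standard Gaussians, and $z_{n+1}$ is conditionally Gaussian with covariance $\sigma_n^2I_d$. The conditional means are
\[
\mathbf P:\ \Phi_n(z_n),\qquad\mathbf Q:\ \Phi_n(z_n)+\mathsf e_n,\qquad\mathbf Q':\ \Phi_n(z_n)+\mathsf e_n\mathbf 1_{\{|\mathsf e_n|\le\sigma_n\}} .
\]
Thus $\mathbf P$ is the exact chain, and $\mathbf Q$ is the sampler started from the exact initial law.

Under $\mathbf P$ we have $z_n\sim q_{v_n}$. So the chain rule gives $\KL(\mathbf P\|\mathbf Q')\le\Sigma_*/2$. The event $\mathsf F=\{|\mathsf e_n|>\sigma_n\text{ for some }n\}$ satisfies $\mathbf P(\mathsf F)\le\Sigma_*$. The densities of $\mathbf Q$ and $\mathbf Q'$ agree outside $\mathsf F$. For every event $\mathsf E$, Pinsker's inequality therefore gives
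\[
\mathbf P(\mathsf E)-\mathbf Q(\mathsf E)\le\mathbf P(\mathsf F)+\mathbf P(\mathsf E\setminus\mathsf F)-\mathbf Q'(\mathsf E\setminus\mathsf F)\le\Sigma_*+\tfrac12\sqrt{\Sigma_*} .
\]
Since total variation is at most one, $\TV(\mathbf P,\mathbf Q)\le\frac32\sqrt{\Sigma_*}$.

Starting from $\N(0,e^TI_d)$ instead adds at most $\TV(P_T,\N(0,I_d))$. By convexity of relative entropy and $T\ge1$,
\[
\KL(P_T\|\N(0,I_d))\le\tfrac12e^{-T}M_2+\tfrac d2\big(-e^{-T}-\log(1-e^{-T})\big)\le\tfrac12e^{-T}(M_2+d).
\]
Together with Pinsker's inequality and \eqref{eq:Sigma}, this proves Theorem~\ref{thm:TV}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Part (i) follows from $d\le M_0$ and $k^84^{-k}\lesssim e^{-k}$.

For (ii), the map $\Pi$ is $1$-Lipschitz and its range has diameter $2\rho$. Passing through $\Pi_\#P_0$ and $\Pi_\#P_\delta$,
\[
\W(P_0,\Pi_\#Q)\le\epsilon_0+\sqrt{2\delta M_0}+2\rho\sqrt{\TV(P_\delta,Q)} .
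\]
Now apply (i).

For a Gaussian tail target, let $m=(\E|X_0|^4)^{1/4}$. Integration by parts gives
\[
\E\big[|X_0|^2\,X_0\cdot(A^{-1}X_0-\nabla h(X_0))\big]=(d+2)M_2 .
\]
Hence $m^4/K-L_hm^3\le(d+2)m^2$, so $m\le KL_h+\sqrt{K(d+2)}$. We have $M_2\le m^2$ and $(|x|-\rho)_+\le|x|^2/\rho$. Thus $\rho=\max\{1,m^2/\epsilon_0\}$ is admissible, and Proposition~\ref{prop:examples}(i) gives the stated count.
\end{proof}

\section{Table of constants}\label{app:constants}

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Value & Role\\
\midrule
$M_0$ & $\max\{\Tr C,M_2,1\}$ & size of the data and the noise\\
$K,\ L_h$ & $\|C^{-1/2}AC^{-1/2}\|,\ \sup|\sqrt C\nabla h|$ & Gaussian tail constants\\
$L$ & $1+KL_h^2/2$ suffices in Assumption~\ref{ass:L} & Hessian bound\\
$K_1$ & $e^{5\bar L/2+L}$ & stability constant in Theorem~\ref{thm:W2}\\
$N_b,\ J$ & $\lceil800Lk^2\rceil,\ \cO(k^3)$ & blocks, and stages per block\\
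$\mu_n,\ \psi_n$ & $10\sqrt{L/v_n},\ 1/(8k^2\mu_n)$ & derivative scale, and scale of the query noise\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
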